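\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\lo}{\underline H}
\newcommand{\up}{\overline H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Uniformly Most Accurate Confidence Intervals for Diffusions\\ via Ground State Energies}
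\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the uniformly most accurate (UMA) property of the moderate deviation confidence intervals of Ganguly and Sutter can be strengthened in reversible diffusion models. Their criterion compares two vanishing error probabilities through their difference, and we compare them through their ratio. We characterize the error exponents that one interval can attain simultaneously in terms of ground state energies of Schr\"odinger operators. For a scalar parameter, an interval that is within a factor $e^{o(T)}$ of every competitor exists if and only if the Schr\"odinger potentials of the model lie on a line, modulo constants. The factor can then be reduced to $e^{o(\sqrt{Tb_T})}$, where $b_T$ is the moderate deviation speed, and no further. Among the Langevin models $\dd X=-\theta\nabla U(X)\dd t+\dd W$ on $\R^n$, such an interval exists exactly when $U$ is quadratic or a log-sum-exp of linear forms of equal norm. The moderate deviation interval built on the maximum likelihood estimator never has the property in these models. We also treat vector parameters, and give a model in which no interval attains a fixed positive fraction of the optimal exponents.
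\end{abstract}

\section{Introduction}

Stochastic differential equations in finance, molecular dynamics and population biology are often calibrated from a single trajectory observed on a long time interval $[0,T]$. The purpose is typically to learn one number $J(\theta)$, such as a stationary variance or a long-run cost. A confidence interval (CI) for this number should rarely miss the true value, and it should rarely reach a false one. This paper determines how well the second requirement can be met once the first is imposed with exponentially small error.

Our starting point is a construction of Ganguly and Sutter \cite{GS}. They take an estimator that satisfies a moderate deviation principle (MDP) with speed $1\ll b_T\ll T$, and optimize $J$ over the parameters that the rate function declares compatible with the estimate. The resulting CI misses $J(\theta)$ with probability at most $e^{-(r+o(1))b_T}$, and it is {\em eventually UMA} \cite[Theorem 3.15(iv)]{GS}. That property bounds the difference between the probabilities with which this CI and a competitor reach a false value. Both probabilities are usually exponentially small in $T$, so the natural strengthening is to bound their ratio. We call a CI {\em UMA on the scale $c_T$} if the ratio is at most $e^{o(c_T)}$ for every true parameter, false value and competitor.

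We study this property for stationary reversible diffusions. Each parameter $\theta$ then determines a Schr\"odinger potential $V_\theta$, whose ground state is the square root of the invariant density. Under the regularity conditions of Section~\ref{sec:frame}, the results are as follows.
\begin{enumerate}
\item {\em Attainable exponents}: A prescribed family of error exponents is attained by some CI if and only if it satisfies explicit inequalities involving the ground state energies of the mixtures $\alpha V_{\theta_1}+(1-\alpha)V_{\theta_2}$. Attaining it costs nothing in length (Theorem~\ref{thm:region}).
\item {\em Existence}: If the relative entropy has compact sublevel sets, then CIs that are UMA on the scale $T$ exist for all costs if and only if the potentials $V_\theta$ form a convex set modulo constants (Theorem~\ref{thm:convex}).
\item {\em Finest scale}: For a scalar parameter and $c_T=O(T)$, a CI that is UMA on the scale $c_T$ exists if and only if the same convexity holds and $\liminf c_T/\sqrt{Tb_T}>0$. It is obtained by evaluating the endpoint functions of \cite{GS} at a suitable moment estimator (Theorem~\ref{thm:scalar}).
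\item {\em Rigidity}: The convexity condition is very restrictive. For Langevin models with unknown drift strength it leaves exactly two families of potentials (Theorem~\ref{thm:rigid}). For Ornstein--Uhlenbeck (OU) processes whose symmetric drift matrix ranges over a linear space containing the identity, it forces that space to be a Jordan algebra (Theorem~\ref{thm:jordan}).
\item {\em Size of the loss}: The interval of \cite{GS} built on the maximum likelihood estimator (MLE) is not UMA on the scale $T$ in any of these Langevin models, nor in either diffusion example of \cite{GS} (Propositions~\ref{prop:cir} and~\ref{prop:mle}). For one cubic drift, no CI attains a fixed positive fraction of the optimal exponents (Example~\ref{ex:cubic}).
\end{enumerate}

The obstruction comes from processes outside the model. Suppose $J(\theta_1)<v<J(\theta_2)$. Whatever the data, a CI reaches up to $v$ or down to $v$. The first is an error under $\theta_1$ and the second an error under $\theta_2$. There may be a diffusion that is easier to imitate, from both $\theta_1$ and $\theta_2$, than any member of the model lying beyond $v$. On the typical paths of that diffusion the CI must then commit one of the two errors too often.

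\medskip\noindent
\textbf{Further related work.}
The bound for a single pair of true and false values is the argument of Stein and Bahadur \cite{Bah}. The closest predecessor of our existence results is the work of Kester and Kallenberg \cite{KK} on i.i.d.\ data. They showed that the MLE attains Bahadur's bound in exponential families with convex parameter space, and that in general no estimator does so in curved families; see also \cite{Fu}. The link between optimal exponents and convexity is therefore classical. Two things change for diffusions. The relevant convexity is not that of the laws on $[0,T]$, which form a curved exponential family already for the OU process \cite{KS}. Moreover, the MLE can fail when an optimal procedure exists.

The trade-off between the two error exponents of a test goes back to Hoeffding \cite{Hoe}, and its geometry for finite Markov chains is developed in \cite{NK,HW}. Lemma~\ref{lem:two} is a diffusion version of it. Building an estimator from pairwise tests is an idea of Le Cam and Birg\'e \cite{LC,Bir}, and a general minimax theory on the large deviation scale is given in \cite{PS}. Corrections of order $\sqrt{Tb_T}$ are familiar from information theory \cite{AW}. For the OU and Cox--Ingersoll--Ross (CIR) processes, the large deviation rates of the MLE and of the time average are known, including the break at $\theta/3$ that appears below \cite{BD,FLP,BR,Zani}, and we claim no novelty for those rates. Recent efficiency results at vanishing error levels \cite{Erm,DBJ,Ming} concern local bounds or interval widths. To our knowledge, the characterizations (i)--(iii) and the classification (iv) have not appeared before.

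\medskip\noindent
\textbf{Structure:} Section~\ref{sec:disc} explains why differences of probabilities are not informative and introduces a running example. Section~\ref{sec:frame} states the problem and the main theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:models} classifies concrete models, and Section~\ref{sec:conc} records what remains open.

\medskip\noindent
\textbf{Notation:} We fix $r>0$ and a speed $1\ll b_T\ll T$, and put $a_T=\sqrt{T/b_T}$. For a positive definite matrix $\Sigma$ we write $|w|_\Sigma^2=w^\top\Sigma w$. Spatial integrals without a specified measure are Lebesgue integrals. Likelihood ratios are taken on the $\sigma$-algebra $\mathcal F_T$ of the observations up to time $T$.

\section{Discussion of the standard approach to accuracy}\label{sec:disc}

\textbf{Limitation of the difference criterion:}
If both endpoints of a CI $\I_T$ are consistent, then $\PP_\theta(v\in\I_T)\to0$ for every $v\ne J(\theta)$. Hence
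\[
\limsup_{T\to\infty}\big[\PP_\theta(v\in\I_T)-\PP_\theta(v\in\I_T')\big]\le0
\]
for every competitor $\I'_T$. The criterion of \cite[Definition 3.8]{GS} therefore cannot distinguish between consistent intervals.

\medskip\noindent
\textbf{Limitation of the rate function:}
Let $\Theta$ be an open interval, $J(\theta)=\theta$, and let the MDP rate function be $i(\theta)\vartheta^2/2$. At an estimator value $x$, the interval of \cite{GS} is
\begin{equation}\label{eq:GS}
\I^\star_{T,r}(x)=\text{closed convex hull of }\big\{\zeta\in\Theta:\ i(\zeta)(x-\zeta)^2\le 2rb_T/T\big\},
\end{equation}
with the convention that it equals $\{x\}$ if the set is empty. Two estimators with the same rate function are inserted into the same formula and receive the same guarantees. The following example shows that their accuracy can differ exponentially.

\begin{example}[Stationary variance of an OU process]\label{ex:ou}
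Let $\dd X_t=-\theta X_t\dd t+\dd W_t$ with $X_0=0$ and $J(\theta)=1/(2\theta)$, as in \cite[Example 1]{GS}. The MLE and the moment estimator,
\[
\widehat\theta_T=\frac{T-X_T^2}{2\int_0^TX_t^2\dd t},\qquad \widetilde\theta_T=\frac{T}{2\int_0^TX_t^2\dd t},
\]
both have the rate function $\vartheta^2/(4\theta)$. Consider the false variance $qJ(\theta)$ with $q>3$. By Proposition~\ref{prop:cir}, the CI built on the MLE covers it with probability at least $\exp\{-T\theta(1-2/q)+o(T)\}$. For the CI built on $\widetilde\theta_T$, the probability is
\[
\exp\big\{-T\theta(q-1)^2/(4q)+o(T)\big\}.
\]
The first exponent stays below $\theta$, however large the false value is. The second exceeds it by $\theta(q-3)^2/(4q)$, and it cannot be improved.
\end{example}

\section{Framework, problem formulation and main results}\label{sec:frame}

Let $\mathcal S\subset\R^n$ and $\Theta\subset\R^d$ be open and connected, and let $\Sigma$ be a smooth positive definite matrix field on $\mathcal S$. Let $\pi_\theta=\psi_\theta^2$ be probability densities on $\mathcal S$, with $\psi_\theta(x)>0$ smooth in $(\theta,x)$. Under $\PP_\theta$, the process $X$ is the stationary diffusion with generator
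\begin{equation}\label{eq:gen}
\mathcal L_\theta f=\frac1{2\pi_\theta}\nabla\cdot(\pi_\theta\Sigma\nabla f),
\end{equation}
which we assume does not leave $\mathcal S$ in finite time. Its drift is $\mu_\theta=\frac12\nabla\cdot\Sigma+\Sigma\nabla\log\psi_\theta$. Every stationary scalar diffusion with smooth nondegenerate coefficients and inaccessible endpoints has this form. The cost $J:\Theta\to\R$ is continuous and nonconstant.

The {\em Schr\"odinger potential} of the model is
\[
V_\theta=\frac{\nabla\cdot(\Sigma\nabla\psi_\theta)}{2\psi_\theta}
=\tfrac12\nabla\cdot(\Sigma\nabla\log\psi_\theta)+\tfrac12|\nabla\log\psi_\theta|_\Sigma^2 .
\]
On $\mathcal D=\{\varphi\in C_c^\infty(\mathcal S):\int\varphi^2=1\}$ it defines the energy
\[
\Q_\theta(\varphi)=\int\Big(\tfrac12|\nabla\varphi|_\Sigma^2+V_\theta\varphi^2\Big)=\tfrac12\int|\nabla(\varphi/\psi_\theta)|_\Sigma^2\,\pi_\theta\ \ge0 ,
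\]
where the second equality is an integration by parts. For $\alpha\in[0,1]$, the ground state energy of the potential $\alpha V_{\theta_1}+(1-\alpha)V_{\theta_2}$ is
\[
\Lambda_\alpha(\theta_1,\theta_2)=\inf_{\varphi\in\mathcal D}\big\{\alpha\Q_{\theta_1}(\varphi)+(1-\alpha)\Q_{\theta_2}(\varphi)\big\}.
\]
For a smooth positive probability density $\rho$, define the relative entropy rate
\[
K(\rho,\theta)=\tfrac12\int\big|\nabla\sqrt{\rho/\pi_\theta}\big|_\Sigma^2\,\pi_\theta ,
\]
and write $K(\eta,\theta)=K(\pi_\eta,\theta)$ for $\eta\in\Theta$.

\begin{assumption}\label{ass}
The model has the following properties.
\begin{enumerate}
\item\label{a:gap} For each $\theta$ there is $\gamma_\theta>0$ such that $\Q_\theta(\varphi)\ge\gamma_\theta\big(1-(\int\varphi\psi_\theta)^2\big)$ on $\mathcal D$.
\item\label{a:K} $K$ is finite and $C^2$ on $\Theta^2$. The matrix $i(\theta)=\partial_\eta^2K(\eta,\theta)|_{\eta=\theta}$ is at least $c(1+|\theta|^2)^{-1}\mathrm{Id}$ for some $c>0$. For every compact $C\subset\Theta$ and $\eps>0$, we have $\inf\{K(\eta,\theta):\theta\in C,\ |\eta-\theta|\ge\eps\}>0$.
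\item\label{a:cont} For every compact $C\subset\Theta$ there is $M$ such that $|V_\theta-V_\eta|\le M|\theta-\eta|(V_\eta+M)$ for $\theta,\eta\in C$. For each $p>1$, the integral $\int\pi_\theta^p\pi_\eta^{1-p}$ is bounded over all sufficiently close $\theta,\eta\in C$.
\end{enumerate}
\end{assumption}

Condition~\ref{a:gap} is a Poincar\'e inequality. The lower bound on $i$ is what \cite[Assumption 3.10(ii)]{GS} requires of a quadratic rate function. Condition~\ref{a:cont} is used only for the sufficiency parts of Theorems~\ref{thm:region} and~\ref{thm:convex}.

\begin{definition}[Error exponents]
A CI is a family $\I_T=[\lo_T,\up_T]$ with $\mathcal F_T$-measurable, possibly infinite, endpoints $\lo_T\le\up_T$. As in \cite{GS}, it is {\em exponentially accurate} if $\limsup_T b_T^{-1}\log\PP_\theta(J(\theta)\notin\I_T)\le-r$ for all $\theta$. For a false value $v\in J(\Theta)\setminus\{J(\theta)\}$, put
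\[
p^\I_T(v,\theta)=\begin{cases}\PP_\theta(\up_T\ge v),&v>J(\theta),\\ \PP_\theta(\lo_T\le v),&v<J(\theta),\end{cases}
\qquad E^\I(v,\theta)=\liminf_{T\to\infty}-\frac1T\log p_T^\I(v,\theta).
\]
\end{definition}

These are the endpoint events of \cite[Theorem 3.15(iv)]{GS}. Unlike \cite{GS}, we do not restrict CIs to be functions of one fixed estimator.

\begin{definition}[UMA on a scale]
Let $c_T>0$. An exponentially accurate CI $\I$ is {\em UMA on the scale $c_T$} if, for every exponentially accurate $\I'$, every pair $(v,\theta)$ and every $\eps>0$,
\[
p^\I_T(v,\theta)\le e^{\eps c_T}\,p^{\I'}_T(v,\theta)\qquad\text{for all large }T.
\]
\end{definition}

\begin{problem}[Optimal accuracy]
Describe the exponents that an exponentially accurate CI can attain. Find the models and scales for which a UMA interval exists.
\end{problem}

\subsection{Attainable exponents and existence of optimal intervals}

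A {\em profile} is a lower semicontinuous function $E(v,\theta)\in(0,\infty)$, defined for $v\in J(\Theta)\setminus\{J(\theta)\}$, which does not decrease as $v$ moves away from $J(\theta)$ on either side.

\begin{theorem}[Attainable exponents]\label{thm:region}
Suppose Assumption~\ref{ass} holds, and let $E$ be a profile. An exponentially accurate CI with $E^\I\ge E$ exists if and only if, whenever $J(\theta_1)<v<J(\theta_2)$,
\begin{equation}\label{eq:region}
\alpha E(v,\theta_1)+(1-\alpha)E(v,\theta_2)\le\Lambda_\alpha(\theta_1,\theta_2)\quad\text{for some }\alpha\in[0,1].
\end{equation}
In that case the CI can be chosen to be, on every path, no longer than any prescribed exponentially accurate CI.
\end{theorem}

Lemma~\ref{lem:single} shows that the best exponent for one pair, considered alone, is
\[
K^\star(v,\theta)=\inf\{K(\eta,\theta):J(\eta)\ge v\}\quad\text{if }v>J(\theta),
\]
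with the constraint $J(\eta)\le v$ if $v<J(\theta)$. Whether all these exponents can be attained together depends on the following property.

\begin{definition}[Exponential convexity]
The model is {\em exponentially convex} if $\{V_\theta+c:\theta\in\Theta,\ c\in\R\}$ is a convex set of functions.
\end{definition}

\begin{theorem}[Existence for all costs]\label{thm:convex}
Suppose Assumption~\ref{ass} holds and that $\{(\eta,\theta)\in\Theta\times C:K(\eta,\theta)\le M\}$ is compact for all compact $C\subset\Theta$ and $M<\infty$. If the model is exponentially convex, then every continuous cost admits a CI that is UMA on the scale $T$. If it is not, then some Lipschitz cost admits no such CI.
\end{theorem}

\subsection{The finest scale for a scalar parameter}

Let $d=1$ and $J(\theta)=\theta$. Strictly monotone costs reduce to this case by transforming the endpoints. Modulo constants, the potentials form a smooth curve. A smooth curve cannot fill a triangle, so exponential convexity now means that the curve lies on a line:
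\begin{equation}\label{eq:line}
V_\theta=V_*-s(\theta)G+\lambda(\theta),
\end{equation}
where $V_*$ and $G$ are smooth functions of $x$ and $G$ is nonconstant. We will see that $G_T=T^{-1}\int_0^TG(X_t)\dd t$ then converges under $\PP_\theta$ to a limit $m(\theta)$, and that $m'>0$ for a suitable sign of $G$. Fix compact intervals $C_T\uparrow\Theta$. The {\em moment estimator} $\widetilde\theta_T$ is the point of $C_T$ at which $m$ is closest to $G_T$.

\begin{theorem}[Scalar parameter]\label{thm:scalar}
Suppose Assumption~\ref{ass} holds with $d=1$ and $J(\theta)=\theta$, and let $0<c_T=O(T)$. A CI that is UMA on the scale $c_T$ exists if and only if the model is exponentially convex and $\liminf_T c_T/\sqrt{Tb_T}>0$. In an exponentially convex model, moreover, the following hold.
\begin{enumerate}
\item\label{t:mdp} $\widetilde\theta_T$ satisfies the MDP with speed $b_T$ and rate function $i(\theta)\vartheta^2/2$, and $\I^\star_{T,r}(\widetilde\theta_T)$ is exponentially accurate.
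\item\label{t:low} Every exponentially accurate CI satisfies, for all $\eta\neq\theta$,
\begin{equation}\label{eq:second}
\log\PP_\theta(\eta\in\I_T)\ \ge\ -TK(\eta,\theta)+(1+o(1))\,|\partial_\eta K(\eta,\theta)|\sqrt{\frac{2rTb_T}{i(\eta)}} .
\end{equation}
\item\label{t:up} For $\I_T=\I^\star_{T,r}(\widetilde\theta_T)$, both $\log\PP_\theta(\eta\in\I_T)$ and $\log p^\I_T(\eta,\theta)$ equal the right side of \eqref{eq:second}.
\end{enumerate}
\end{theorem}

\begin{remark}
The bound \eqref{eq:second} holds at every pair of parameters, although coverage is only required pointwise. Its second term depends on $r$. It therefore distinguishes \eqref{eq:GS} from the same interval enlarged by a constant factor, which the criteria of \cite{GS} do not.
\end{remark}

\section{Preparatory results and proofs of the main theorems}\label{sec:proofs}

\noindent\textbf{Roadmap of the proofs:}
\begin{itemize}
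\item Likelihood ratios are Feynman--Kac weights multiplied by a boundary factor (Lemma~\ref{lem:lr}). Reversibility controls that factor by an $L^2$ norm (Lemma~\ref{lem:fk}).
\item This gives the exact trade-off between two parameters (Lemma~\ref{lem:two}). A tournament of the resulting tests proves Theorem~\ref{thm:region}.
\item A UMA interval must attain $K^\star$ everywhere (Lemma~\ref{lem:single}). Perturbing an invariant density shows that this forces exponential convexity.
\item The term of order $\sqrt{Tb_T}$ comes from a change of measure to a parameter at distance of order $1/a_T$ from the false value (Proposition~\ref{prop:second}).
\end{itemize}

Let $\mathcal R$ be the set of smooth positive probability densities that agree with a constant multiple of some $\pi_\zeta$ outside a compact subset of $\mathcal S$. For $\rho\in\mathcal R$, let $\PP_\rho$ be the stationary law of the diffusion \eqref{eq:gen} with $\rho$ in place of $\pi_\theta$. Its drift $\mu_\rho$ differs from $\mu_\zeta$ only on a compact set, so it does not explode. It is ergodic by ellipticity and connectedness, and $K(\rho,\theta)<\infty$ for all $\theta$.

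\begin{lemma}[Likelihood ratios]\label{lem:lr}
Let $\theta,\eta\in\Theta$ and $\rho\in\mathcal R$.
\begin{enumerate}
\item\label{l:lr} $\displaystyle\frac{\dd\PP_\theta}{\dd\PP_\eta}=\frac{\psi_\theta(X_0)\psi_\theta(X_T)}{\psi_\eta(X_0)\psi_\eta(X_T)}\exp\Big\{-\int_0^T(V_\theta-V_\eta)(X_t)\dd t\Big\}$.
\item\label{l:stein} If $B_T\in\mathcal F_T$ and $\PP_\rho(B_T)\ge1/2$ along a sequence $T\to\infty$, then $\PP_\theta(B_T)\ge e^{-TK(\rho,\theta)+o(T)}$ along that sequence.
\item\label{l:avg} $T^{-1}\int_0^T(V_\theta-V_\eta)(X_t)\dd t\to K(\rho,\theta)-K(\rho,\eta)$ in $\PP_\rho$-probability. Moreover, $V_\theta-V_\eta$ is nonconstant if $\theta\ne\eta$.
\item\label{l:var} If $\phi\in C_c^\infty(\mathcal S)$ and $\int\phi=0$, then $K(\pi_\eta+\eps\phi,\theta)=K(\eta,\theta)+\eps\int(V_\theta-V_\eta)\phi+O(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=\log(\psi_\theta/\psi_\eta)$. Neither process explodes, so Girsanov's theorem gives
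\[
\log\frac{\dd\PP_\theta}{\dd\PP_\eta}=2u(X_0)+\int_0^T\nabla u(X_t)\cdot(\dd X_t-\mu_\eta(X_t)\dd t)-\frac12\int_0^T|\nabla u|_\Sigma^2(X_t)\dd t .
\]
It\^o's formula and the identity $\mathcal L_\eta u+\frac12|\nabla u|^2_\Sigma=V_\theta-V_\eta$ yield \ref{l:lr}.

The same display holds with $\sqrt\rho,\mu_\rho,\PP_\rho$ in place of $\psi_\eta,\mu_\eta,\PP_\eta$. Under $\PP_\rho$ its stochastic integral is centered with variance $2TK(\rho,\theta)$. By the ergodic theorem,
\begin{equation}\label{eq:lln}
T^{-1}\log(\dd\PP_\theta/\dd\PP_\rho)\to-K(\rho,\theta)\quad\text{in $\PP_\rho$-probability.}
\end{equation}
Integrating the likelihood ratio over the part of $B_T$ where it exceeds $e^{-T(K(\rho,\theta)+\eps)}$ gives \ref{l:stein}. Subtracting \eqref{eq:lln} for $\theta$ and $\eta$ gives the limit in \ref{l:avg}, because the logarithm of the boundary factor in \ref{l:lr} is tight. If $V_\theta-V_\eta\equiv c$, then the choices $\rho=\pi_\eta$ and $\rho=\pi_\theta$ give $K(\eta,\theta)=c=-K(\theta,\eta)$. Both entropies vanish, so $\theta=\eta$.

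The difference of the integrands of $K(\rho,\theta)$ and $K(\rho,\eta)$ is
\[
\tfrac12\big(|\nabla\log\psi_\theta|^2_\Sigma-|\nabla\log\psi_\eta|_\Sigma^2\big)\rho-\tfrac12\nabla\rho\cdot\Sigma\nabla u .
\]
This is linear in $\rho$, and its integral with $\phi$ in place of $\rho$ is $\int(V_\theta-V_\eta)\phi$. Since $K(\pi_\eta+\eps\phi,\eta)=O(\eps^2)$, we obtain \ref{l:var}.
\end{proof}

The first two inequalities of the next lemma are standard; see \cite{Wu,GLWY}.

\begin{lemma}[Feynman--Kac bounds]\label{lem:fk}
For continuous functions $F$ and $g\ge0$ on $\mathcal S$,
\begin{equation}\label{eq:fk}
\EE_\eta\Big[g(X_0)g(X_T)e^{-\int_0^TF(X_t)\dd t}\Big]\le\Big(\int g^2\pi_\eta\Big)\exp\Big\{-T\inf_{\varphi\in\mathcal D}\Big[\Q_\eta(\varphi)+\int F\varphi^2\Big]\Big\}.
\end{equation}
This has the following consequences.
\begin{enumerate}
\item\label{f:conc} If $f$ is continuous, $|f|\le1$ and $\int f\pi_\eta=0$, then $\PP_\eta(\int_0^Tf(X_t)\dd t\le-\eps T)\le e^{-\gamma_\eta\eps^2T/4}$.
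\item\label{f:hell} $\int(\dd\PP_{\theta_1})^\alpha(\dd\PP_{\theta_2})^{1-\alpha}\le e^{-T\Lambda_\alpha(\theta_1,\theta_2)}$ for $\alpha\in[0,1]$.
\item\label{f:hold} Let $C,M$ be as in Assumption~\ref{ass}\ref{a:cont} and let $p>1$. There is $M_p$ such that, for all sufficiently close $\theta,\eta\in C$, all $T$ and all $B\in\mathcal F_T$,
\[
\PP_\theta(B)\le M_p\,e^{M^2|\theta-\eta|T}\,\PP_\eta(B)^{1-1/p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Kill $X$ when it leaves a relatively compact smooth domain. The resulting Feynman--Kac semigroup is self-adjoint on $L^2(\pi_\eta)$. By the Rayleigh--Ritz formula, its norm is at most the exponential in \eqref{eq:fk}. Letting the domain increase to $\mathcal S$ proves \eqref{eq:fk} by monotone convergence.

For \ref{f:conc}, put $y^2=1-(\int\varphi\psi_\eta)^2$ with $y\ge0$. Then
\[
\Big|\int f\varphi^2\Big|=\Big|\int f(\varphi-\psi_\eta)(\varphi+\psi_\eta)\Big|\le2y .
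\]
Hence $\Q_\eta(\varphi)+t\int f\varphi^2\ge\gamma_\eta y^2-2ty\ge-t^2/\gamma_\eta$ for $t>0$. Apply \eqref{eq:fk} with $g=1$ and $F=tf$, and then Markov's inequality with $t=\gamma_\eta\eps/2$.

Taking $g=(\psi_\theta/\psi_\eta)^p$ and $F=p(V_\theta-V_\eta)$ gives, for every real $p$,
\[
\EE_\eta\Big[\Big(\frac{\dd\PP_\theta}{\dd\PP_\eta}\Big)^p\Big]\le\Big(\int\pi_\theta^p\pi_\eta^{1-p}\Big)\exp\Big\{-T\inf_{\mathcal D}\,[p\Q_\theta+(1-p)\Q_\eta]\Big\}.
\]
For $p\in[0,1]$ the prefactor is at most one, which proves \ref{f:hell}. Now let $p>1$ and suppose $\tau=pM|\theta-\eta|\le1$. Since $\int V_\eta\varphi^2\le\Q_\eta(\varphi)$, Assumption~\ref{ass}\ref{a:cont} gives
\[
p\Q_\theta+(1-p)\Q_\eta\ge(1-\tau)\Q_\eta-\tau M\ge-\tau M .
\]
H\"older's inequality now yields \ref{f:hold}.
\end{proof}

\begin{lemma}[Two parameters]\label{lem:two}
For $\theta_1,\theta_2\in\Theta$ and $E_1,E_2\in[0,\infty)$, the following are equivalent.
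\begin{enumerate}[label=(\alph*)]
\item\label{w:a} There are $B_T\in\mathcal F_T$ with $\PP_{\theta_1}(B_T)\le e^{-TE_1+o(T)}$ and $\PP_{\theta_2}(B_T^c)\le e^{-TE_2+o(T)}$.
\item\label{w:b} No $\rho\in\mathcal R$ satisfies both $K(\rho,\theta_1)<E_1$ and $K(\rho,\theta_2)<E_2$.
\item\label{w:c} $\alpha E_1+(1-\alpha)E_2\le\Lambda_\alpha(\theta_1,\theta_2)$ for some $\alpha\in[0,1]$.
\item\label{w:d} Statement \ref{w:a} holds for every $T$ without the $o(T)$ terms.
\end{enumerate}
They hold whenever $J(\theta_1)<v<J(\theta_2)$ and some CI has $E^\I(v,\theta_j)\ge E_j$ for $j=1,2$.
\end{lemma}

\begin{proof}
\ref{w:a}$\Rightarrow$\ref{w:b}. One of $B_T$ and $B_T^c$ has $\PP_\rho$-probability at least $1/2$ along a sequence. Apply Lemma~\ref{lem:lr}\ref{l:stein}.

\ref{w:b}$\Rightarrow$\ref{w:c}. Let $\mathcal R_1$ be the convex set of those $\rho\in\mathcal R$ that are a multiple of $\pi_{\theta_1}$ outside a compact set. The inequality
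\begin{equation}\label{eq:conv}
\big|\nabla\sqrt{f^2+g^2}\big|^2_\Sigma\le|\nabla f|_\Sigma^2+|\nabla g|_\Sigma^2
\end{equation}
shows that $K(\cdot,\theta)$ is convex. So the set of $y\in\R^2$ that dominate $(K(\rho,\theta_1),K(\rho,\theta_2))$ for some $\rho\in\mathcal R_1$ is convex. By \ref{w:b} it misses the open quadrant $\{y_1<E_1,\ y_2<E_2\}$. Separating the two sets gives $\alpha\in[0,1]$ with
\[
\alpha K(\rho,\theta_1)+(1-\alpha)K(\rho,\theta_2)\ge\alpha E_1+(1-\alpha)E_2\qquad(\rho\in\mathcal R_1).
\]
Take $\rho=(1-\eps)\varphi^2+\eps\pi_{\theta_1}$ with $\varphi\in\mathcal D$. By \eqref{eq:conv}, $K(\rho,\theta_j)\le(1-\eps)\Q_{\theta_j}(\varphi)+\eps K(\theta_1,\theta_j)$. Let $\eps\to0$.

\ref{w:c}$\Rightarrow$\ref{w:d}. Let $B_T=\{e^{TE_2}\dd\PP_{\theta_2}\ge e^{TE_1}\dd\PP_{\theta_1}\}$. By $\min(x,y)\le x^\alpha y^{1-\alpha}$ and Lemma~\ref{lem:fk}\ref{f:hell},
\[
e^{TE_1}\PP_{\theta_1}(B_T)+e^{TE_2}\PP_{\theta_2}(B_T^c)=\int\min\big(e^{TE_1}\dd\PP_{\theta_1},e^{TE_2}\dd\PP_{\theta_2}\big)\le1 .
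\]

Clearly \ref{w:d} implies \ref{w:a}. For the last assertion take $B_T=\{\up_T\ge v\}$, and note that $B_T^c\subset\{\lo_T\le v\}$.
\end{proof}

\begin{lemma}[One pair at a time]\label{lem:single}
Every exponentially accurate CI satisfies $p^\I_T(v,\theta)\ge e^{-TK^\star(v,\theta)+o(T)}$. For each pair $(v,\theta)$ and each $k<K^\star(v,\theta)$, some exponentially accurate CI satisfies $p_T^\I(v,\theta)\le e^{-kT}$. Consequently, an exponentially accurate CI is UMA on the scale $T$ if and only if $E^\I\ge K^\star$.
\end{lemma}

\begin{proof}
By symmetry, let $v>J(\theta)$. If $J(\eta)\ge v$, then $\PP_\eta(\up_T\ge v)\to1$. The first claim follows from Lemma~\ref{lem:lr}\ref{l:stein}.

For the second, choose compactly supported continuous vector fields $w_1,w_2,\dots$ that are dense for each of the norms $(\int|w|^2_\Sigma\pi_\eta)^{1/2}$. Uniformly dense families on an exhaustion of $\mathcal S$ will do. Define
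\[
\log Z^j_T=\int_0^Tw_j(X_t)\cdot(\dd X_t-\mu_\theta(X_t)\dd t)-\frac12\int_0^T|w_j|_\Sigma^2(X_t)\dd t,
\qquad B_T=\Big\{\sum_j2^{-j}Z_T^j\ge e^{kT}\Big\}.
\]
Since $\EE_\theta Z_T^j=1$, we have $\PP_\theta(B_T)\le e^{-kT}$.

Let $J(\eta)\ge v$ and $u=\log(\psi_\eta/\psi_\theta)$. Under $\PP_\eta$, $\log Z^j_T$ is the sum of a continuous martingale with quadratic variation $O(T)$ and $\int_0^Tf_j(X_t)\dd t$. Here $f_j=w_j\cdot\Sigma\nabla u-\frac12|w_j|_\Sigma^2$ is bounded, and for some $j$,
\[
\int f_j\pi_\eta=K(\eta,\theta)-\tfrac12\int|w_j-\nabla u|_\Sigma^2\,\pi_\eta>k .
\]
The exponential martingale inequality and Lemma~\ref{lem:fk}\ref{f:conc} show that $\PP_\eta(B_T^c)$ decays exponentially in $T$.

Set $\I_T=\R$ on $B_T$ and $\I_T=(-\infty,v-1/T]$ otherwise. Every value below $v$ is covered surely for large $T$. Hence $\I$ is exponentially accurate, and $p^\I_T(v,\theta)=\PP_\theta(B_T)$.
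\end{proof}

The next proposition is stated for an arbitrary family of laws, so that it also applies to processes started from a point.

\begin{proposition}[Second-order accuracy]\label{prop:second}
Let $\Theta$ be an open interval and $J(\theta)=\theta$. Let $s,m$ be $C^1$ functions with positive derivatives such that $i=s'm'$ satisfies $\inf_\theta(1+\theta^2)i(\theta)>0$. Put $K(\eta,\theta)=\int_\theta^\eta(s(u)-s(\theta))m'(u)\dd u$. Suppose that, for some statistics $G_T$,
\begin{equation}\label{eq:expfam}
\frac{\dd\PP_\theta}{\dd\PP_\eta}=R_T(\theta,\eta)\exp\big\{T(s(\theta)-s(\eta))(G_T-m(\eta))-TK(\eta,\theta)\big\}.
\end{equation}
Suppose also that for every compact $C\subset\Theta$ there are $c>0$ and events $D_T\in\mathcal F_T$ such that, for $\theta,\eta\in C$ and $T\ge1$,
\begin{equation}\label{eq:bdry}
\EE_\eta R_T(\theta,\eta)\le1/c,\qquad\PP_\eta(D_T)\ge c,\qquad R_T(\theta,\eta)\ge c\ \text{ on }D_T .
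\end{equation}
Then statements \ref{t:mdp}--\ref{t:up} of Theorem~\ref{thm:scalar} hold. A CI that is UMA on the scale $c_T$ exists if and only if $\liminf_Tc_T/\sqrt{Tb_T}>0$.
\end{proposition}

\begin{proof}
Take a compact interval $C$ whose interior contains the fixed parameters under consideration, and let $T$ be large. Uniformly on $C$, we have $K(\eta,\theta)\sim\frac12i(\theta)(\eta-\theta)^2$ as $\eta-\theta\to0$.

{\em Step 1: two estimates.} If $\theta<\eta$, then on $\{\widetilde\theta_T\ge\eta\}=\{G_T\ge m(\eta)\}$ the exponent in \eqref{eq:expfam} is at most $-TK(\eta,\theta)$. Hence
\begin{equation}\label{eq:chern}
\PP_\theta(\widetilde\theta_T\ge\eta)\le c^{-1}e^{-TK(\eta,\theta)} .
\end{equation}
The same bound holds for $\PP_\theta(\widetilde\theta_T\le\eta)$ if $\eta<\theta$. It follows that, for a large constant $M$, the event
\[
B_T(\zeta)=D_T\cap\{|\widetilde\theta_T-\zeta|\le M/\sqrt T\}
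\]
has $\PP_\zeta$-probability at least $c/2$, locally uniformly for $\zeta$ in the interior of $C$. By \eqref{eq:expfam}, there is $M'$ such that
\begin{equation}\label{eq:lrlow}
\frac{\dd\PP_\theta}{\dd\PP_\zeta}\ge c\exp\big\{-TK(\zeta,\theta)-M'\sqrt T\,|\theta-\zeta|\big\}\quad\text{on }B_T(\zeta),\text{ for all }\theta\in C.
\end{equation}

{\em Step 2: the MDP.} The upper bound follows from \eqref{eq:chern} with $\eta=\theta+\vartheta/a_T$. The local lower bound follows from \eqref{eq:lrlow} with $\zeta=\theta+\vartheta/a_T$, because $\sqrt T/a_T=\sqrt{b_T}$ tends to infinity and is $o(b_T)$. If $\theta\notin\I_{T,r}^\star(\widetilde\theta_T)$, then $i(\theta)(\widetilde\theta_T-\theta)^2>2rb_T/T$. So this CI is exponentially accurate, and it remains so if $r$ is replaced by any $r(T)\to r$.

{\em Step 3: the lower bound.} By symmetry assume $\theta<\eta$, and put $h=\partial_\eta K(\eta,\theta)\sqrt{2/i(\eta)}>0$. Fix $0<r'<r$ and let
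\[
\zeta_T=\eta-\sqrt{2r'b_T/(Ti(\eta))}.
\]
Applied with $\eta$ in place of $\theta$, \eqref{eq:lrlow} gives $\dd\PP_\eta/\dd\PP_{\zeta_T}\ge e^{-(r'+o(1))b_T}$ on $B_T(\zeta_T)$. If $\I$ is exponentially accurate, it follows that
\[
\PP_{\zeta_T}\big(B_T(\zeta_T)\cap\{\eta\notin\I_T\}\big)\le e^{(r'-r+o(1))b_T}\to0 .
\]
Thus $B_T(\zeta_T)\cap\{\eta\in\I_T\}$ eventually has $\PP_{\zeta_T}$-probability at least $c/4$. A second use of \eqref{eq:lrlow} gives
\[
\log\PP_\theta(\eta\in\I_T)\ge-TK(\zeta_T,\theta)-O(\sqrt T)=-TK(\eta,\theta)+(h\sqrt{r'}+o(1))\sqrt{Tb_T}.
\]
Letting $r'\uparrow r$ proves \eqref{eq:second}.

{\em Step 4: the upper bound.} If the upper endpoint of $\I^\star_{T,r}(x)$ is at least $\eta$, then
\begin{equation}\label{eq:etaT}
x\ge\eta_T:=\inf_{\zeta\in\Theta,\ \zeta\ge\eta}\Big\{\zeta-\sqrt{\frac{2rb_T}{Ti(\zeta)}}\Big\}=\eta-(1+o(1))\sqrt{\frac{2rb_T}{Ti(\eta)}} .
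\end{equation}
The last equality holds because $i$ is continuous and $i(\zeta)^{-1/2}=O(1+|\zeta|)$, so only $\zeta$ near $\eta$ matter. By \eqref{eq:chern}, the CI $\I^\star=\I^\star_{T,r}(\widetilde\theta_T)$ satisfies
\[
\log p_T^{\I^\star}(\eta,\theta)\le-TK(\eta_T,\theta)+O(1)=-TK(\eta,\theta)+(h\sqrt r+o(1))\sqrt{Tb_T}.
\]
The error term is uniform when the rate ranges over $[r/2,r]$. Since $\PP_\theta(\eta\in\I_T)\le p_T^\I(\eta,\theta)$ for every CI, Steps 3 and 4 prove \ref{t:up}. They also show that $\I^\star$ is UMA on every scale with $\liminf c_T/\sqrt{Tb_T}>0$.

{\em Step 5: finer scales.} Suppose $c_T/\sqrt{Tb_T}\to0$ along a sequence, and let $\I$ be exponentially accurate. Fix $\theta<\eta$. Let $\eps_T\to0$ bound the errors in the coefficient $h\sqrt r$ both in \eqref{eq:second} for $\I$ and, uniformly in the rate, in Step 4. For large $T$ in the sequence, define $r(T)$ by
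\[
h\sqrt{r(T)}=h\sqrt r-2\eps_T-c_T/\sqrt{Tb_T},
\]
and put $r(T)=r$ otherwise. Then $r(T)\to r$, so $\I'_T=\I^\star_{T,r(T)}(\widetilde\theta_T)$ is exponentially accurate. Along the sequence, $p^\I_T(\eta,\theta)\ge e^{c_T}p_T^{\I'}(\eta,\theta)>0$. Hence $\I$ is not UMA on the scale $c_T$.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Necessity is the last assertion of Lemma~\ref{lem:two}. Assume \eqref{eq:region}. For each triple with $J(\theta_1)<v<J(\theta_2)$, Lemma~\ref{lem:two}\ref{w:d} supplies a match between $\theta_1$ and $\theta_2$ at level $v$. The parameter $\theta_j$ loses this match with $\PP_{\theta_j}$-probability at most $e^{-TE(v,\theta_j)}$.

Enumerate countable dense subsets of $\Theta$ and of the interval $J(\Theta)$. At time $T$, use the first $\lceil T\rceil$ elements of each as a grid. Call a grid value $v$ {\em passed} if some grid parameter with cost above $v$ wins at level $v$ against all grid parameters with cost below $v$. Let $Y_T$ be the largest passed value, or the smallest grid value if none is passed.

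Let $\zeta$ belong to the dense subset of $\Theta$, let $v\in J(\Theta)$, and let $T$ be large. If $v>J(\zeta)$ and $Y_T\ge v$, then $\zeta$ has lost a match at some level $v'\ge v$. By monotonicity of $E$,
\[
\PP_\zeta(Y_T\ge v)\le\lceil T\rceil^2e^{-TE(v,\zeta)} .
\]
If $v<v'<J(\zeta)$ with $v'$ in the grid, then $Y_T\le v$ implies that $\zeta$ has lost a match at level $v'$. Hence
\[
\PP_\zeta(Y_T\le v)\le\lceil T\rceil e^{-TE(v',\zeta)} .
\]

Now fix any pair with $v>J(\theta)$, and $\eps>0$. By lower semicontinuity, $E(v',\zeta)>E(v,\theta)-\eps/2$ for some $v'\in(J(\theta),v)$ and all $\zeta$ near $\theta$. In Lemma~\ref{lem:fk}\ref{f:hold}, first take $p$ large, and then take $\zeta$ from the dense set close to $\theta$. This gives a neighborhood $N$ of $\theta$ such that
\begin{equation}\label{eq:unif}
\sup_{\theta'\in N}\PP_{\theta'}(Y_T\ge v')\le e^{-T(E(v,\theta)-\eps)}\qquad\text{for large }T.
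\end{equation}
The case $v<J(\theta)$ is symmetric.

Recall that $E>0$, $Y_T\in J(\Theta)$, and $J$ is continuous. So \eqref{eq:unif} and a finite covering show that $\PP_\theta(|Y_T-J(\theta)|>1/j)$ decays exponentially in $T$, uniformly on compact sets, for every $j$. Take compact sets $\Theta_j\uparrow\Theta$. As $b_T=o(T)$, there are $T_j\uparrow\infty$ such that this probability is at most $e^{-jb_T}$ for $\theta\in\Theta_j$ and $T\ge T_j$. Define
\[
\I^\circ_T=[Y_T-1/j,\ Y_T+1/j]\qquad\text{for }T_j\le T<T_{j+1}.
\]
This CI is exponentially accurate, and $E^{\I^\circ}\ge E$ by \eqref{eq:unif}.

Finally, let $\I$ be any exponentially accurate CI, and move each of its endpoints to the nearest point of $\I_T^\circ$. The new interval is no longer than $\I_T$. It contains $\I_T\cap\I_T^\circ$, so it is exponentially accurate. It lies in $\I_T^\circ$, so its exponents are at least $E$.
\end{proof}

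\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Suppose the model is exponentially convex. The function $K^\star$ is finite, positive and monotone, and the compactness hypothesis makes it lower semicontinuous. It is therefore a profile. Let $J(\theta_1)<v<J(\theta_2)$. For $\alpha\in[0,1]$ write
\[
\alpha V_{\theta_1}+(1-\alpha)V_{\theta_2}=V_{\eta_\alpha}+c_\alpha .
\]
By Lemma~\ref{lem:lr}\ref{l:avg}, $\eta_\alpha$ is unique and
\begin{equation}\label{eq:pyth}
\alpha K(\rho,\theta_1)+(1-\alpha)K(\rho,\theta_2)=K(\rho,\eta_\alpha)+c_\alpha\qquad(\rho\in\mathcal R).
\end{equation}
Thus $\pi_{\eta_\alpha}$ minimizes the left side. Comparison with $\rho=\pi_{\theta_1}$ gives $\min_jK(\eta_\alpha,\theta_j)\le K(\theta_1,\theta_2)$, so the points $\eta_\alpha$ stay in a compact set. The map $\alpha\mapsto\eta_\alpha$ has a closed graph and is therefore continuous. It joins $\theta_2$ to $\theta_1$, so $J(\eta_\alpha)=v$ for some $\alpha$.

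For this $\alpha$ we have $K^\star(v,\theta_j)\le K(\eta_\alpha,\theta_j)$ for $j=1,2$. By \eqref{eq:pyth}, no $\rho$ satisfies $K(\rho,\theta_j)<K^\star(v,\theta_j)$ for both $j$. Lemma~\ref{lem:two} gives \eqref{eq:region} for $K^\star$. Theorem~\ref{thm:region} and Lemma~\ref{lem:single} then yield a UMA interval.

Conversely, suppose that $\alpha V_{\theta_1}+(1-\alpha)V_{\theta_2}-V_\eta$ is nonconstant for all $\eta\in\Theta$, for some $\theta_1,\theta_2$ and $\alpha\in(0,1)$. Put
\[
F(\rho)=\alpha K(\rho,\theta_1)+(1-\alpha)K(\rho,\theta_2).
\]
By compactness, some $\eta$ minimizes $F(\pi_\eta)$ over $\Theta$. By Lemma~\ref{lem:lr}\ref{l:var}, a perturbation $\rho=\pi_\eta+\eps\phi\in\mathcal R$ has $F(\rho)<F(\pi_\eta)$. Choose $E_j>K(\rho,\theta_j)$ with $\alpha E_1+(1-\alpha)E_2<F(\pi_\eta)$. The compact sets $\Theta_j=\{\zeta:K(\zeta,\theta_j)\le E_j\}$ are then disjoint. The Lipschitz cost
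\[
J=\operatorname{dist}(\cdot,\Theta_1)-\operatorname{dist}(\cdot,\Theta_2)
\]
is negative on $\Theta_1$ and positive on $\Theta_2$, and it takes the value $0$ because $\Theta$ is connected. Hence $K^\star(0,\theta_j)\ge E_j>K(\rho,\theta_j)$ for both $j$. By Lemmas~\ref{lem:two} and~\ref{lem:single}, no CI for this cost is UMA on the scale $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Let $\I$ be UMA on a scale $c_T=O(T)$. It is then UMA on the scale $T$, so $E^\I\ge K^\star$.

Fix $\theta_0$, and choose an open interval $N_0\ni\theta_0$ with $\partial_\eta^2K>0$ on $N_0^2$. Within $N_0$, $K(\eta,\theta)$ increases as $\eta$ moves away from $\theta$. By Assumption~\ref{ass}\ref{a:K}, a small enough open interval $N\ni\theta_0$ satisfies
\[
\sup_{N^2}K<\inf\{K(\eta,\theta):\theta\in N,\ \eta\notin N_0\}.
\]
Therefore $K^\star=K$ for pairs of distinct points of $N$.

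Take $\theta_1<\eta<\theta_2$ in $N$, and suppose that $1$, $V_{\theta_1}-V_\eta$ and $V_{\theta_2}-V_\eta$ are linearly independent. Then some $\phi\in C_c^\infty(\mathcal S)$ has $\int\phi=0$ and $\int(V_{\theta_j}-V_\eta)\phi=-1$ for $j=1,2$. By Lemma~\ref{lem:lr}\ref{l:var}, for small $\eps>0$,
\[
K(\pi_\eta+\eps\phi,\theta_j)<K(\eta,\theta_j)\le E^\I(\eta,\theta_j),\qquad j=1,2 .
\]
This contradicts Lemma~\ref{lem:two}. Modulo constants, any three potentials with parameters in $N$ are thus collinear. They are distinct by Lemma~\ref{lem:lr}\ref{l:avg}, so $N$ determines a unique line, and overlapping neighborhoods determine the same line. Connectedness of $\Theta$ gives \eqref{eq:line}.

It remains to check that \eqref{eq:line} implies the hypotheses of Proposition~\ref{prop:second}. Evaluating \eqref{eq:line} at two points where $G$ differs shows that $s$ and $\lambda$ are smooth. By Lemma~\ref{lem:lr}\ref{l:avg}, $s$ is injective, and we choose the sign of $G$ so that $s$ increases. The same lemma shows that $G_T$ converges under $\PP_\eta$ to a number $m(\eta)$ with
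\[
K(\eta,\theta)=\lambda(\theta)-\lambda(\eta)-(s(\theta)-s(\eta))m(\eta).
\]
In particular $m$ is $C^2$. As $\partial_\theta K$ vanishes on the diagonal, $\lambda'=s'm$. Hence
\[
\partial_\eta K(\eta,\theta)=(s(\eta)-s(\theta))m'(\eta)\qquad\text{and}\qquad i=s'm',
\]
so $s'$ and $m'$ are positive. Lemma~\ref{lem:lr}\ref{l:lr} is now \eqref{eq:expfam}, with $R_T$ equal to the boundary factor. By stationarity and the Cauchy--Schwarz inequality, $\EE_\eta R_T\le1$. For the rest of \eqref{eq:bdry}, choose a compact $D\subset\mathcal S$ with $\int_D\pi_\eta\ge3/4$ for all $\eta\in C$, and let $D_T=\{X_0\in D,\ X_T\in D\}$.
\end{proof}

\section{Classification of model classes}\label{sec:models}

We first return to the two diffusions studied in \cite{GS}, and then show how exceptional they are.

\subsection{Cox--Ingersoll--Ross and Ornstein--Uhlenbeck processes}

Let $\dd X_t=(\delta-\theta X_t)\dd t+\sigma\sqrt{X_t}\,\dd W_t$ with $X_0=0$, known $\delta,\sigma>0$ and $\Theta=(0,\infty)$, as in \cite[Section 5.2]{GS}. With $A_T=\int_0^TX_t\dd t$, put
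\[
\widehat\theta_T=\frac{\delta T-X_T}{A_T},\qquad\widetilde\theta_T=\frac{\delta T}{A_T},\qquad i(\theta)=\frac\delta{\sigma^2\theta},\qquad K(\eta,\theta)=\frac{\delta(\theta-\eta)^2}{2\sigma^2\eta}.
\]
The square of the process in Example~\ref{ex:ou} is of this form, with $\delta=1$, $\sigma=2$ and parameter $2\theta$, and it has the same likelihood ratios as that process.

\begin{proposition}[Moment estimator and MLE]\label{prop:cir}
The CI $\I^\star_{T,r}(\widetilde\theta_T)$ attains \eqref{eq:second} and is UMA on the scale $\sqrt{Tb_T}$. In contrast, for $0<\eta<\theta/3$,
\[
\liminf_{T\to\infty}\frac1T\log\PP_\theta\big(\eta\in\I^\star_{T,r}(\widehat\theta_T)\big)\ge-\frac{2\delta(\theta-2\eta)}{\sigma^2}=-K(\eta,\theta)+\frac{\delta(\theta-3\eta)^2}{2\sigma^2\eta}.
\]
\end{proposition}

\begin{proof}
We use two standard facts; see \cite{PY}. Under $\PP_\theta$, $X_T$ has a gamma density $g_\theta$ with shape $2\delta/\sigma^2$ and rate $2\theta/(\sigma^2(1-e^{-\theta T}))$. Moreover,
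\begin{equation}\label{eq:cirlr}
\log\frac{\dd\PP_\theta}{\dd\PP_\eta}=-\frac{\theta-\eta}{\sigma^2}(X_T-\delta T)-\frac{\theta^2-\eta^2}{2\sigma^2}A_T .
\end{equation}
This is \eqref{eq:expfam} with $G_T=-A_T/T$, $s(\theta)=\theta^2/(2\sigma^2)$, $m(\theta)=-\delta/\theta$ and $R_T=e^{-(\theta-\eta)X_T/\sigma^2}$. The gamma law gives $\EE_\eta R_T\le2^{2\delta/\sigma^2}$, and \eqref{eq:bdry} holds with $D_T=\{X_T\le M\}$ for large $M$. No truncation of $\widetilde\theta_T$ is needed, as $G_T\in m(\Theta)$. Proposition~\ref{prop:second} proves the first claim.

For the second claim, set
\[
\zeta=\theta-2\eta,\qquad a=\frac{2\delta}{\theta-\eta},\qquad z=\delta-\eta a>0,
\]
so that $(\delta+z)/\zeta=a$. The conditional expectation of $\dd\PP_u/\dd\PP_\zeta$ given $X_T=y$ is $g_u(y)/g_\zeta(y)$. Together with \eqref{eq:cirlr}, this gives
\[
\EE_\zeta\Big[\exp\Big\{-\frac{u^2-\zeta^2}{2\sigma^2}A_T\Big\}\,\Big|\,X_T=y\Big]=\exp\Big\{-\frac{u-\zeta}{\sigma^2}(y+\delta T)+O(1)\Big\},
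\]
uniformly for $u$ near $\zeta$ and $y\in[zT,zT+1]$. Taking $u^2=\zeta^2\pm T^{-1/2}$ shows that $(A_T-aT)/\sqrt T$ has bounded conditional exponential moments of both signs. So for large $M$, the event
\[
B_T=\{zT\le X_T\le zT+1,\ |A_T-aT|\le M\sqrt T\}
\]
has $\PP_\zeta$-probability $\exp\{-2\zeta zT/\sigma^2+o(T)\}$. On $B_T$, \eqref{eq:cirlr} gives $\log(\dd\PP_\theta/\dd\PP_\zeta)=-2\zeta\eta aT/\sigma^2+o(T)$. Therefore $\PP_\theta(B_T)=\exp\{-2\zeta\delta T/\sigma^2+o(T)\}$.

On $B_T$ we also have $\widehat\theta_T=\eta+O(T^{-1/2})$. Since $b_T\to\infty$, this implies $\eta\in\I^\star_{T,r}(\widehat\theta_T)$ for large $T$.
\end{proof}

\begin{remark}[Changing the volatility]
Replace $\sigma\sqrt{X_t}$ by $\sigma X_t^k$. Up to constants, the part of $V_\theta$ that depends on $\theta$ is then $(\theta^2x^{2-2k}-2\theta\delta x^{1-2k})/(2\sigma^2)$. Exponential convexity is lost for every $k\in(1/2,1)$.
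\end{remark}

\subsection{Langevin models with unknown drift strength}

Let $U:\R^n\to\R$ be smooth, with $U(x)\to\infty$ as $|x|\to\infty$ and $\int e^{-2\theta U}<\infty$ for all $\theta>0$. Consider the stationary solution of
\begin{equation}\label{eq:lang}
\dd X_t=-\theta\nabla U(X_t)\dd t+\dd W_t,\qquad\theta\in\Theta=(0,\infty),\qquad J(\theta)=\theta.
\end{equation}
Here $\pi_\theta\propto e^{-2\theta U}$, and
\[
V_\theta=\tfrac12\theta^2|\nabla U|^2-\tfrac12\theta\Delta U,\qquad i(\theta)=\int|\nabla U|^2\pi_\theta,\qquad K(\eta,\theta)=\tfrac12i(\eta)(\eta-\theta)^2 .
\]

\begin{lemma}[Sufficient conditions for regularity]\label{lem:check}
Suppose that $\liminf_{|x|\to\infty}|\nabla U|>0$, and that for every $\eps>0$ there is $M_\eps$ with $|\Delta U|\le\eps|\nabla U|^2+M_\eps$. If $U$ is convex, or if $|\nabla U|\to\infty$, then \eqref{eq:lang} does not explode and satisfies Assumption~\ref{ass}.
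\end{lemma}

\begin{proof}
Non-explosion holds because $\mathcal L_\theta U$ is bounded above. Every log-concave probability density satisfies a Poincar\'e inequality \cite{Bob}. If instead $|\nabla U|\to\infty$, then $V_\theta\to\infty$, so the spectrum is discrete and the ground state is simple. This gives \ref{a:gap}.

For a cutoff function $\chi$, integration by parts gives
\[
2\theta\int\chi^2|\nabla U|^2\pi_\theta=\int(\chi^2\Delta U+2\chi\nabla\chi\cdot\nabla U)\pi_\theta .
\]
Absorbing the terms in $|\nabla U|$ into the left side shows $i(\theta)<\infty$. As a ratio of Laplace transforms, $i$ is smooth. When $\theta\to0$, the mass of $\pi_\theta$ leaves every compact set, so $\liminf_{\theta\to0}i(\theta)>0$. For $\theta\ge1$ the densities are tight, and
\[
\int(1+x_1^2)^{-1}\pi_\theta=2\theta\int\arctan(x_1)\,\partial_1U\,\pi_\theta\le4\theta\sqrt{i(\theta)} .
\]
Hence $i(\theta)\ge c/(1+\theta^2)$, and the formula for $K$ gives the rest of \ref{a:K}.

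Finally, $1+|\nabla U|^2\le M(V_\eta+M)$ locally uniformly in $\eta$, and $\pi_\theta^p\pi_\eta^{1-p}$ is proportional to $\pi_{\eta+p(\theta-\eta)}$. These facts give \ref{a:cont}.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose the model \eqref{eq:lang} satisfies Assumption~\ref{ass}. It admits a CI that is UMA on the scale $T$ if and only if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item\label{r:quad} $U$ is a quadratic polynomial with positive definite Hessian.
\item\label{r:lse} $U(x)=\beta^{-1}\log\int e^{\omega\cdot x}\nu(\dd\omega)$, where $\beta>0$ and $\nu$ is a finite measure on a sphere centered at the origin that is not concentrated on a closed hemisphere.
\end{enumerate}
All potentials of these two types satisfy Assumption~\ref{ass}.
\end{theorem}

For $n=1$, only the drifts $-\theta x$ and $-\theta\tanh x$ remain, up to shifts and rescaling.

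\begin{proof}
By Theorem~\ref{thm:scalar} and the formula for $V_\theta$, a UMA interval exists if and only if $1$, $\Delta U$ and $|\nabla U|^2$ are linearly dependent. The last function vanishes at a minimizer of $U$, so it is not constant. The condition is therefore
\begin{equation}\label{eq:pde}
\Delta U+\beta|\nabla U|^2=\kappa\qquad\text{for some }\beta,\kappa\in\R.
\end{equation}
Evaluating \eqref{eq:pde} at a minimizer gives $\kappa\ge0$.

If $\beta=0$, then $U-\kappa|x|^2/(2n)$ is harmonic and bounded below by $-M(1+|x|^2)$. Harnack's inequality on large balls gives a matching upper bound. By Liouville's theorem, $U$ is a polynomial of degree at most two. Since $U\to\infty$, we are in case \ref{r:quad}.

If $\beta\ne0$, then $u=e^{\beta U}$ is a positive solution of $\Delta u=\beta\kappa u$ on $\R^n$. For $\varphi\in\mathcal D$,
\[
\int|\nabla\varphi|^2+\beta\kappa=\int u^2|\nabla(\varphi/u)|^2\ge0 .
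\]
Dilating $\varphi$ shows that $\beta\kappa\ge0$. Equality is impossible, because positive harmonic functions on $\R^n$ are constant. Hence $\beta,\kappa>0$.

We now use the representation theorem for the modified Helmholtz equation \cite{CL}, which is elementary when $n=1$. It states that every positive solution of $\Delta u=k^2u$ on $\R^n$, with $k>0$, equals $\int e^{\omega\cdot x}\nu(\dd\omega)$ for a finite positive measure $\nu$ on $\{|\omega|=k\}$. Such a function tends to infinity exactly when $\nu$ is not concentrated on a closed hemisphere. This is case \ref{r:lse}.

Conversely, both types satisfy \eqref{eq:pde} with $\beta\ge0$. They are convex and coercive, so $0\le\Delta U\le\kappa$ and $\liminf|\nabla U|>0$. Lemma~\ref{lem:check} applies.
\end{proof}

\begin{proposition}[The MLE is never optimal]\label{prop:mle}
Suppose the model \eqref{eq:lang} satisfies Assumption~\ref{ass}, and let $\widehat\theta_T$ be the MLE conditional on $X_0$. Then $\I^\star_{T,r}(\widehat\theta_T)$ is not UMA on the scale $T$.
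\end{proposition}

\begin{proof}
By Theorem~\ref{thm:rigid} we need only treat cases \ref{r:quad} and \ref{r:lse}. There $K^\star=K$, because $\partial_\eta K(\eta,\theta)$ has the sign of $\eta-\theta$. Normalize so that $\min U=U(0)=0$. Given $X_0$, the path has density $\exp(\theta N_T-\theta^2A_T/2)$ with respect to Wiener measure, where
\[
A_T=\int_0^T|\nabla U(X_t)|^2\dd t,\qquad N_T=U(X_0)-U(X_T)+\tfrac12\int_0^T\Delta U(X_t)\dd t .
\]
Thus $\widehat\theta_T=N_T/A_T$.

Fix $\eps\in(0,1)$ and choose $y_T$ with $U(y_T)=\kappa T$. In case \ref{r:quad} we have $|y_T|=O(\sqrt T)$, and we put $\tau=\eps$. In case \ref{r:lse} we have $|y_T|=O(T)$ and $\nabla U$ is bounded, and we put $\tau=\eps T$. Let $\xi$ be the path that rests at $0$ until time $T-\tau$ and then moves to $y_T$ at constant velocity. In both cases $\int_0^T|\dot\xi|^2=O(T/\eps)$. By the Cameron--Martin formula and the Brownian small ball estimate, the tube $\{\sup_{t\le T}|X_t-\xi_t|\le\eps\}$ has Wiener measure at least $e^{-M_\eps T}$ whenever $|X_0|\le\eps/2$.

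On this tube, for large $T$, we have $-2\kappa T\le N_T<0$ and $A_T\le M\eps T$, with $M$ independent of $\eps$. In particular $\widehat\theta_T<0$, and by \eqref{eq:etaT} the whole CI then lies below $1$. For $\theta>1$ it follows that
\[
E^\I(1,\theta)\le M_\eps+2\kappa\theta+\tfrac12M\eps\theta^2 .
\]
Choose $\eps$ with $M\eps<i(1)$. For large $\theta$, the right side is smaller than $K(1,\theta)=\frac12i(1)(\theta-1)^2$.
\end{proof}

\begin{example}[No fraction of the optimum is attainable]\label{ex:cubic}
Consider $\dd X_t=\theta X_t^2(1-X_t)\dd t+\dd W_t$, for which $U=x^4/4-x^3/3$ satisfies Lemma~\ref{lem:check}. As $\theta\to\infty$, the density $\pi_\theta$ concentrates at $x=1$, and $2\theta i(\theta)=\int U''\pi_\theta\to1$. Hence $i(\theta)\ge c/(1+\theta)$. The formula for $K$ gives, for $\eta\ge1$,
\[
\min\{K^\star(\eta,\eta/2),\ K^\star(\eta,2\eta)\}\ge c'\eta .
\]
It is much cheaper for the process to linger near the degenerate critical point $x=0$. Fix $\varphi_0\in\mathcal D$ and let $\varphi(x)=\eta^{1/6}\varphi_0(\eta^{1/3}x)$. On the support of $\varphi$ we have $|U'|=O(\eta^{-2/3})$, so
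\[
\Q_\theta(\varphi)=\tfrac12\int(\varphi'+\theta U'\varphi)^2\le M\eta^{2/3}\qquad\text{for }\theta\le2\eta .
\]
Thus $\Lambda_\alpha(\eta/2,2\eta)\le M\eta^{2/3}$ for all $\alpha$. By Lemma~\ref{lem:two}, every CI satisfies
\[
\min\{E^\I(\eta,\eta/2),\ E^\I(\eta,2\eta)\}\le M\eta^{2/3}.
\]
Letting $\eta\to\infty$ shows that $\inf E^\I/K^\star=0$ for every CI.
\end{example}

\subsection{Ornstein--Uhlenbeck processes with a structured drift matrix}

Let $\mathcal A$ be a linear space of symmetric $n\times n$ matrices that contains the identity, and let $\Theta$ consist of its positive definite elements. Consider the stationary solution of $\dd X_t=-AX_t\dd t+\dd W_t$ with $A\in\Theta$. The algebraic condition below is the one that governs linear covariance hypotheses for Gaussian samples \cite{Jen}.

\begin{theorem}[Jordan algebras]\label{thm:jordan}
Every Lipschitz cost admits a CI that is UMA on the scale $T$ if and only if $A^2\in\mathcal A$ for all $A\in\mathcal A$. In particular, let $\mathcal A$ consist of the symmetric matrices whose off-diagonal entries are supported on a given graph. Then the condition holds exactly when the graph is a disjoint union of complete graphs.
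\end{theorem}

\begin{proof}
The invariant law is $\mathcal N(0,(2A)^{-1})$, and
\[
V_A(x)=\tfrac12x^\top A^2x-\tfrac12\tr A,\qquad K(B,A)=\tfrac14\tr(A^2B^{-1}-2A+B).
\]
Assumption~\ref{ass} follows from these formulas and the Gaussian Poincar\'e inequality. The compactness hypothesis of Theorem~\ref{thm:convex} holds because $K(B,A)$ controls both $\tr B$ and $\tr B^{-1}$, locally uniformly in $A$. Exponential convexity means that $\{A^2:A\in\Theta\}$ is convex.

If $\mathcal A$ is closed under squaring, then by polarization it contains every polynomial in each of its elements. It therefore contains the square roots of its positive definite elements, and $\{A^2:A\in\Theta\}=\Theta$ is convex.

Conversely, convexity implies $((1-t)\mathrm{Id}+tA^2)^{1/2}\in\mathcal A$ for $A\in\Theta$ and $t\in[0,1]$. Differentiating at $t=0$ gives $A^2\in\mathcal A$. Adding multiples of the identity extends this to all $A\in\mathcal A$.

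For a graph, closure under squaring says that two vertices with a common neighbor are adjacent.
\end{proof}

\section{Concluding reflections on the choice of estimator}\label{sec:conc}

For a scalar parameter, the endpoint functions of \cite{GS} give a UMA interval on every scale on which one exists, provided they are evaluated at the right estimator. The MDP rate function does not identify that estimator. In reversible diffusion models, both the estimator and the existence of an optimal interval are determined by the Schr\"odinger potentials.

The results have three limitations. First, the nonexistence statements concern the two endpoint events. We make no such claim for the event $\{v\in\I_T\}$ alone, which an interval can avoid by collapsing to an arbitrary point on atypical data. The bound \eqref{eq:second}, its attainment and Proposition~\ref{prop:cir} do hold for that event. Second, the finest scale is identified only for a scalar parameter. Third, reversibility is what controls the boundary factor in Lemma~\ref{lem:fk}, and we do not know the corresponding characterization for nonreversible diffusions.

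\end{document}
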